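\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}^{\mathrm{dyn}}_T}
\newcommand{\RegRL}{\mathrm{Reg}^{\mathrm{RL}}_T}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}

\title{The Schedule Is the Leader: A Short Proof of the\\
Regret Bounds for Adaptive Entropy Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Entropy Scheduling (AES), introduced by Wang, Xia, Chen and Liu, sets the entropy weight of a learner proportional to the square root of the average observed drift. Its guarantee has three layers: a per-round trade-off, an online regret bound, and a planning bound for non-stationary maximum-entropy reinforcement learning. We give a short, self-contained proof of all three. The trade-off is one summation by parts. The online bound is one telescoping inequality, because the schedule minimizes its own cumulative cost. The planning bound follows by adding over states. The argument halves the leading constant of the online bound, includes clipping, and extends to non-monotone schedules.
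\end{abstract}

\section{Introduction}

In maximum-entropy reinforcement learning (RL), one coefficient determines how random the policy is. When rewards and dynamics change over time, it is natural to let this coefficient respond to the change. \citet{wang2026} proposed \textbf{Adaptive Entropy Scheduling (AES)} for this purpose. They show that an entropy weight $\lambda_t$ costs at most $C_1\xi_t/\lambda_t+C_2\lambda_t$ in a round where the comparator moves by $\xi_t$. From this they derive a square-root schedule and state a regret bound of order $\sqrt{B_TT}$ for Markov decision processes (MDPs) with variation budget $B_T$.

Their analysis telescopes Bregman divergences against a moving comparator and then removes the regularizer. It continues with two summation lemmas, a separate treatment of clipping, a Jacobian estimate for the softmax, and a performance-difference decomposition. It also needs nondecreasing step sizes, although the schedule decreases whenever the environment becomes calmer. We ask: \textbf{how much of this machinery does the result need?}

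The key observation is that the schedule is a \textbf{leader}: $\lambda_t$ is the constant weight that would have been best for rounds $1,\dots,t$, and this remains true after clipping. Its costs therefore telescope, and no sum has to be estimated. The other two layers shorten as well. Cross-entropy is \textbf{linear in the comparator}, so one summation by parts handles both a moving comparator and a changing step size. Expanding the return around the optimal value function makes the RL regret an \textbf{exact average} of the statewise losses.

Overall, the proof uses only convexity, Pinsker's inequality and the soft Bellman equations. It gives the two online-learning layers under their original hypotheses. The planning layer is stated informally in the source and needs two corrections, which we make and show to be necessary.

\section{Related Work}

\subsection{Dynamic Regret and Adaptive Step Sizes}

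\citet{herbster2001} proved path-length bounds for entropic mirror descent on a truncated simplex. \citet{cesa2012} extended them to unnormalized comparators by summing cross-entropies. We borrow that device and apply it to the comparator divided by the step size. Their own result on varying step sizes concerns a modified update with nonincreasing steps, so it does not cover AES. The be-the-leader lemma appears in \citet{kalai2005}, and \citet{gupta2017} used it to simplify the analysis of AdaGrad.

These tools are not new. Our contribution is to notice that the AES schedule is a leader and that, with this fact, they give the whole guarantee. We know of no earlier proof of that guarantee other than the one by \citet{wang2026}.

\subsection{Entropy-Regularized MDPs}

The expression of the soft value gap as an expected KL divergence is Lemma~26 of \citet{mei2020}; see also \citet{odonoghue2022}. The former paper also derives the Lipschitz bound for the softmax from Pinsker's inequality. That regularized policy updates average $Q$-functions in their logits is central to \citet{vieillard2020} and \citet{cen2022}. \citet{zhang2026} bound dynamic regret in drifting MDPs through an error recursion for a solver assumed to contract. Section~\ref{sec:logits} combines these last two ideas. We reprove everything we use from these papers.

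\section{Theory}\label{sec:theory}

We begin with online convex optimization (OCO) and then pass to soft MDPs. Each result is derived just before it is stated. Appendix~\ref{app} contains two standard MDP identities and the remaining arithmetic. We use Pinsker's inequality in the form $\frac12\|p-p'\|_1^2\le\KL(p\|p')$.

\subsection{Main Theoretical Claims}

Theorem~\ref{thm:tradeoff} is the trade-off, Theorem~\ref{thm:online} the online bound, and Theorem~\ref{thm:rl} the planning bound. They correspond to Theorems~3.2, 3.5 and~3.6 of \citet{wang2026}. Table~\ref{tab} compares the two arguments. Theorem~\ref{thm:logits} is a supplement that removes truncation from the planning bound; nothing else depends on it.

\begin{table}[ht]
\centering\small
\caption{Steps of the original analysis and their replacements.}\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Step in \citet{wang2026}, with appendix} & \textbf{Here}\\
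\midrule
Bregman telescoping, removal of the regularizer (A.13--A.16) & \eqref{eq:step} and \eqref{eq:parts}\\
Offline tuning, two summation lemmas, clipping (A.17--A.19) & \eqref{eq:leader}\\
Operator norm of the softmax Jacobian (A.21) & \eqref{eq:softmax}\\
Performance difference and residual decomposition (A.8--A.9) & \eqref{eq:gap}\\
Conversion of squared drift (A.22) & not needed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summation by parts yields the per-round trade-off}

Let $K\ge2$ and let $\Pi$ be a closed convex subset of the simplex $\Delta_K$. Fix $L\ge1$ such that $x_i\ge e^{-L}$ for all $x\in\Pi$ and all $i$; necessarily $L\ge\log K$. Such an $L$ exists exactly when the negative entropy $\Psi(x)=\sum_ix_i\log x_i$ has bounded gradient on $\Pi$, as the source assumes. For convex differentiable losses $f_t$ and comparators $u_t\in\Pi$, with $u_0=u_1$, put
\[
\Reg=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr),\qquad \xi_t=\|u_t-u_{t-1}\|_1 .
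\]
AES starts at $x_1\in\Pi$ and runs mirror descent on $f_t+\lambda_t\Psi$ with step $\eta_t=c\lambda_t$, where $c,\lambda_t>0$:
\begin{equation}\label{eq:update}
x_{t+1}=\arg\min_{x\in\Pi}\bigl\{\eta_t\langle g_t,x\rangle+\KL(x\|x_t)\bigr\},
\qquad g_t=\nabla f_t(x_t)+\lambda_t\log x_t .
\end{equation}
Multiples of the all-ones vector are orthogonal to differences of distributions, so we drop them from gradients throughout.

\textbf{One round.}
Put $y_t=-\log x_t\in[0,L]^K$. The optimality condition for \eqref{eq:update} is $\langle\eta_tg_t+y_t-y_{t+1},\,u_t-x_{t+1}\rangle\ge0$, that is,
\[
\eta_t\langle g_t,x_{t+1}-u_t\rangle\le\langle u_t,y_t-y_{t+1}\rangle-\KL(x_{t+1}\|x_t).
\]
By $ab\le(a^2+b^2)/2$ and Pinsker's inequality,
\[
\eta_t\langle g_t,x_t-x_{t+1}\rangle\le\tfrac12\eta_t^2\|g_t\|_\infty^2+\KL(x_{t+1}\|x_t).
\]
Add the two lines. Since $\nabla f_t(x_t)=g_t+\lambda_ty_t$ and $\langle y_t,x_t-u_t\rangle\le\langle y_t,x_t\rangle\le\log K$, convexity gives
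\begin{equation}\label{eq:step}
f_t(x_t)-f_t(u_t)\le\frac{\langle u_t,y_t-y_{t+1}\rangle}{c\lambda_t}
+\Bigl(\frac c2\|g_t\|_\infty^2+\log K\Bigr)\lambda_t .
\end{equation}

\textbf{All rounds.}
Set $1/\lambda_0=0$ and $W_T=\sum_{t=1}^T(1/\lambda_t-1/\lambda_{t-1})_+$. Summing by parts and discarding the final term $-\langle u_T,y_{T+1}\rangle/\lambda_T\le0$, we get
\begin{equation}\label{eq:parts}
\sum_{t=1}^T\frac{\langle u_t,y_t-y_{t+1}\rangle}{\lambda_t}
\le\sum_{t=1}^T\Bigl[\frac{\langle u_t-u_{t-1},y_t\rangle}{\lambda_t}
+\Bigl(\frac1{\lambda_t}-\frac1{\lambda_{t-1}}\Bigr)\langle u_{t-1},y_t\rangle\Bigr].
\end{equation}
On the right, the first inner product is at most $L\xi_t$ and the second lies in $[0,L]$. This proves:

\begin{lemma}[Arbitrary weights]\label{lem:main}
For every positive sequence $(\lambda_t)$,
\[
\Reg\le\frac Lc\Bigl(W_T+\sum_{t=1}^T\frac{\xi_t}{\lambda_t}\Bigr)
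+\sum_{t=1}^T\Bigl(\frac c2\|g_t\|_\infty^2+\log K\Bigr)\lambda_t .
\]
\end{lemma}

Now use $\|g_t\|_\infty\le\|\nabla f_t(x_t)\|_\infty+\lambda_tL$, and note that $W_T=1/\lambda_1$ for nondecreasing weights.

\begin{theorem}[Trade-off]\label{thm:tradeoff}
Suppose $\|\nabla f_t\|_\infty\le G$ on $\Pi$ and $0<\lambda_t\le\lambda_{\max}$. For any $C_1\ge L/c$ and $C_2\ge\frac c2(G+\lambda_{\max}L)^2+\log K$,
\begin{equation}\label{eq:tradeoff}
\Reg\le C_1W_T+\sum_{t=1}^T\Bigl(C_1\frac{\xi_t}{\lambda_t}+C_2\lambda_t\Bigr).
\end{equation}
If $(\lambda_t)$ is nondecreasing and $\lambda_1\ge\lambda_{\min}>0$, then with $C_0=2C_1/\lambda_{\min}+C_2\lambda_{\max}$,
\[
\Reg\le C_0+\sum_{t=2}^T\Bigl(C_1\frac{\xi_t}{\lambda_t}+C_2\lambda_t\Bigr).
\]
\end{theorem}

On the truncated simplex $\{x\in\Delta_K:x_i\ge\varepsilon\}$ we may take $L=1+\log(1/\varepsilon)$, which is the source's bound on $\nabla\Psi$. The explicit $C_1,C_2$ of its Appendix~A.16 are therefore admissible here. Its oracle bound also follows: whenever the weights $\lambda_t=\sqrt{C_1\xi_t/C_2}$, $t\ge2$, meet the hypotheses, each summand equals $2\sqrt{C_1C_2\xi_t}$.

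\subsection{The online schedule is the leader}

Let $\hxi_t\ge\xi_t$ be a drift proxy, let $\hA_t=\sum_{j\le t}\hxi_j$, and let $I=[\lambda_{\min},\lambda_{\max}]$. We allow $\lambda_{\min}=0$ if $\hxi_1>0$. The AES schedule is
\begin{equation}\label{eq:schedule}
\lambda_t=\operatorname{clip}_I\sqrt{\frac{C_1\hA_t}{C_2\,t}} .
\end{equation}

\textbf{The costs telescope.}
The weight \eqref{eq:schedule} minimizes the convex function $\Phi_t(\lambda)=C_1\hA_t/\lambda+C_2t\lambda$ over $I$. Write $m_t$ for the minimum, with $\Phi_0=m_0=0$. Then
\begin{equation}\label{eq:leader}
C_1\frac{\hxi_t}{\lambda_t}+C_2\lambda_t=\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)\le m_t-m_{t-1}.
\end{equation}
So the sum in \eqref{eq:tradeoff} is at most $m_T$. If the clip is inactive at time $T$, then $m_T=2\sqrt{C_1C_2T\hA_T}$.

\textbf{Decreasing weights cost little.}
This step is needed only to go beyond the source's monotonicity hypothesis. Suppose $\hxi_1\ge1$. For $t\ge2$ we have $\hA_t\ge\hA_{t-1}\ge1$, so $\sqrt{t/\hA_t}$ exceeds its previous value by at most $\sqrt t-\sqrt{t-1}$. Clipping cannot enlarge an increase, and hence
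\begin{equation}\label{eq:W}
W_T\le1/\lambda_1+\sqrt{C_2T/C_1}.
\end{equation}
If the clip is inactive at time $1$, then $1/\lambda_1\le\sqrt{C_2/C_1}$ and so $C_1W_T\le2\sqrt{C_1C_2T\hA_T}$.

\begin{theorem}[Online bound]\label{thm:online}
Whenever \eqref{eq:tradeoff} holds, the schedule \eqref{eq:schedule} gives $\Reg\le C_1W_T+m_T$. If the clip is inactive at times $1$ and $T$, the following hold.
\begin{enumerate}
\item[(a)] If $(\lambda_t)$ is nondecreasing and $\lambda_{\min}>0$, then $\Reg\le C_0\log K+2\sqrt{C_1C_2T\hA_T}$.
\item[(b)] If $\hxi_1\ge1$, then $\Reg\le4\sqrt{C_1C_2T\hA_T}$, with no monotonicity assumption.
\end{enumerate}
\end{theorem}

In (a) we used $C_1W_T\le C_1/\lambda_{\min}\le C_0\log K$. This part is the source's online theorem with $2$ in place of $4$. Part (b) applies to the schedule as it is actually run, provided the proxy is initialized at $1$.

\subsection{Bridge to soft MDPs}\label{sec:rl}

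\textbf{Setting.}
Let $M_t=(\cS,\cA,P_t,r_t,\rho,\gamma)$ be finite MDPs with $|r_t|\le1$, and fix a temperature $\mu>0$. Write $K=|\cA|$, $\Gamma=1/(1-\gamma)$ and $\pi_s=\pi(\cdot\mid s)$. The soft return and the occupancy of $\pi$ in $M_t$, started from $\rho$, are
\[
J_t(\pi)=\mathbb E\sum_{h\ge0}\gamma^h\bigl(r_t(s_h,a_h)-\mu\log\pi(a_h\mid s_h)\bigr),
\qquad d_t^\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr(s_h=s).
\]
The optimal values and policy are given by the soft Bellman equations
\begin{equation}\label{eq:bellman}
Q_t^\star=r_t+\gamma P_tV_t^\star,\qquad
V_t^\star(s)=\mu\log\sum_ae^{Q_t^\star(s,a)/\mu},\qquad
\mu\log\pi_t^\star=Q_t^\star-V_t^\star .
\end{equation}
The regret is $\RegRL=\sum_{t\le T}(J_t(\pi_t^\star)-J_t(\pi_t))$. For $V_{\max}\ge\max_t\|V_t^\star\|_\infty$, the variation budget is $B_T=\sum_{t=2}^Tb_t$, where
\[
b_t=\|r_t-r_{t-1}\|_\infty+\gamma V_{\max}\max_{s,a}\|P_t(\cdot\mid s,a)-P_{t-1}(\cdot\mid s,a)\|_1 .
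\]
The planning theorem of \citet{wang2026} asserts that AES with a valid proxy achieves
\begin{equation}\label{eq:target}
\RegRL\le\widetilde O\Bigl(\frac{\sqrt{|\cS|\log|\cA|}}{\mu(1-\gamma)^2}\sqrt{B_TT}\Bigr)+\sum_{t=1}^T\Bias_t,
\end{equation}
where $\Bias_t$ is the part of the return gap not captured by the surrogate loss defined below.

\textbf{The budget bounds the drift.}
Subtracting two Bellman equations (Appendix~\ref{app:mdp}) gives
\begin{equation}\label{eq:Q}
\|Q_t^\star-Q_{t-1}^\star\|_\infty\le\Gamma b_t,\qquad
\|\bar Q_t\|_\infty\le\Gamma\quad\text{for }\bar Q_t:=Q_t^\star-\gamma\Gamma\mu\log K .
\end{equation}
For $p=\mathrm{softmax}(q/\mu)$ and $p'=\mathrm{softmax}(q'/\mu)$, two uses of Pinsker's inequality give
\begin{equation}\label{eq:softmax}
\mu\|p-p'\|_1^2\le\mu\KL(p\|p')+\mu\KL(p'\|p)=\langle p-p',q-q'\rangle\le\|p-p'\|_1\|q-q'\|_\infty .
\end{equation}
Thus the optimal policy moves by at most $\Gamma b_t/\mu$ at every state. Let $\xi_t$ now denote the average of $\|\pi_{t,s}^\star-\pi_{t-1,s}^\star\|_1$ over $s$, with $\xi_1=0$. We call a proxy valid if $\hxi_t\ge\xi_t$. Any upper bound on the worst-state drift is valid, and in particular so is $\Gamma b_t/\mu$.

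\textbf{The return gap is an average of statewise gaps.}
By \eqref{eq:bellman}, the statewise loss of AES satisfies
\[
f_{t,s}(p):=-\langle Q_t^\star(s,\cdot),p\rangle+\mu\Psi(p)=\mu\KL(p\|\pi_{t,s}^\star)-V_t^\star(s).
\]
Its gap at the current policy is $D_t(s)=\mu\KL(\pi_{t,s}\|\pi_{t,s}^\star)$. Telescoping $V_t^\star$ along a trajectory (Appendix~\ref{app:mdp}) shows that
\begin{equation}\label{eq:gap}
J_t(\pi_t^\star)-J_t(\pi_t)=\Gamma\langle d_t^{\pi_t},D_t\rangle .
\end{equation}
AES descends on the surrogate $\sum_sw_t(s)f_{t,s}(\pi_s)$: it runs \eqref{eq:update} at each state $s$ with loss $w_t(s)f_{t,s}$. The source takes $w_t=d_t^{\pi_t^\star}$, and we allow any probability vector. By \eqref{eq:gap},
\begin{equation}\label{eq:bias}
\RegRL=\Gamma\sum_{t=1}^T\langle w_t,D_t\rangle+\sum_{t=1}^T\Bias_t,
\qquad\Bias_t=\Gamma\langle d_t^{\pi_t}-w_t,D_t\rangle .
\end{equation}
The residual is thus purely an occupancy mismatch, and it vanishes for on-policy weights.

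\textbf{Adding over states.}
As in the source, the comparators $\pi_{t,s}^\star$ are taken to lie in $\Pi$. The gradient at state $s$ is then $\mu w_t(s)\log(\pi_{t,s}/\pi_{t,s}^\star)+\lambda_t\log\pi_{t,s}$, whose norm is at most $(\mu w_t(s)+\lambda_t)L$. Add Lemma~\ref{lem:main} over the states and use $\sum_s(\mu w_t(s)+\lambda_t)^2\le2\mu^2+2|\cS|\lambda_t^2$. It follows that $\sum_t\langle w_t,D_t\rangle$ obeys the bound \eqref{eq:tradeoff} for any
\begin{equation}\label{eq:constants}
C_1\ge|\cS|L/c,\qquad C_2\ge cL^2\bigl(\mu^2+|\cS|\lambda_{\max}^2\bigr)+|\cS|\log K .
\end{equation}
Theorem~\ref{thm:online} now applies for every $c$. The source leaves $c$ unspecified, and the choice $c=|\cS|$ produces the factor $\sqrt{|\cS|}$ (Appendix~\ref{app:rl}).

\begin{theorem}[Planning bound]\label{thm:rl}
Suppose $\pi_{t,s}^\star\in\Pi$ for all $t,s$, and take any valid proxy with $\hxi_1=1$. Run AES with $c=|\cS|$, $C_1=L$, $C_2=(\mu^2+2)L^2|\cS|$ and $I=[0,|\cS|^{-1/2}]$. Then
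\[
\RegRL\le\frac4{1-\gamma}\sqrt{(\mu^2+2)L^3\,|\cS|\,T\hA_T}+\sum_{t=1}^T\Bias_t .
\]
Suppose further that $\mu=O(1)$ and $\hA_T=O(1+\Gamma B_T/\mu)$, as holds for $\hxi_t=\Gamma b_t/\mu$, $t\ge2$. Then the first term is
\[
O\Bigl(\frac{L^{3/2}\sqrt{|\cS|}}{\sqrt\mu\,(1-\gamma)^{3/2}}\sqrt{(1+B_T)\,T}\Bigr).
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:target}]\label{rem}
For the source's truncation level $\varepsilon=T^{-2}$ we have $L=2\log T$. By \eqref{eq:Q}, the condition $\pi_{t,s}^\star\in\Pi$ is then automatic once $T^2\ge Ke^{2\Gamma/\mu}$. We obtain the rate \eqref{eq:target}, with smaller powers of $1/\mu$ and $1/(1-\gamma)$. The constant is absolute for $\mu\le1$. For larger $\mu$ it depends on $\mu$, as does the source's $C_2$.

There are two corrections to the printed statement. The cumulative proxy must be at most of the order of the budget, and $B_T$ must be read as $1+B_T$. Appendix~\ref{app:examples} shows that \eqref{eq:target} is false without them.
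\end{remark}

\subsection{A direct route without truncation}\label{sec:logits}

The proxies that \citet[Appendix~A.7]{wang2026} construct are multiples of upper bounds on $b_t$. For these, Lemma~\ref{lem:main} can be bypassed. On the full simplex the update \eqref{eq:update} is $x_{t+1}\propto x_te^{-\eta_tg_t}$. From a uniform start, AES therefore plays $\pi_{t,s}=\mathrm{softmax}(q_t(s,\cdot)/\mu)$, where $q_1=0$ and, state by state,
\begin{equation}\label{eq:logits}
q_{t+1}=(1-\eta_t\mu w_t-\eta_t\lambda_t)\,q_t+\eta_t\mu w_t\,\bar Q_t .
\end{equation}
This is a moving average, and the triangle inequality bounds its lag (Appendix~\ref{app:logits}). The argument also covers the unweighted update $w_t\equiv1$.

\begin{theorem}[Planning bound on the full simplex]\label{thm:logits}
Let $N=1$ if $w_t\equiv1$, and $N=|\cS|$ if the $w_t$ are probability vectors. Let $\widehat b_1=1$, $\widehat b_t\ge b_t$ for $t\ge2$, and $\hB_T=\sum_{t\le T}\widehat b_t$. Run \eqref{eq:logits} with $c=N$ and the schedule \eqref{eq:schedule} for the proxy $\widehat b_t$, with $C_1=1$, $C_2=N$ and $I=[0,1/(N(1+\mu))]$. Then for every $\mu>0$,
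\[
\RegRL\le\frac{8\sqrt{NT\hB_T}+6N(1+\mu)\hB_T}{\mu(1-\gamma)^2}+\sum_{t=1}^T\Bias_t .
\]
In the unweighted case the last sum is omitted.
\end{theorem}

The term linear in $\hB_T$ comes from clipping and is of lower order when $\hB_T=o(T)$. The unweighted bound has no residual, no logarithm and no factor of $|\cS|$.

\section{Conclusion}

The guarantee for AES rests on two telescoping sums, one for cross-entropy and one for the best cumulative cost of a constant weight. The second explains why the square-root rule works and why it tolerates clipping. Like the original planning theorem, our RL bounds assume access to $Q_t^\star$ and to a valid proxy. They make no claim about sampling or function approximation.

\section*{Impact Statement}

This paper simplifies the analysis of an existing method, and we foresee no new societal effects from it.

\appendix

\section{Remaining Proofs for Section~\ref{sec:theory}}\label{app}

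\subsection{Guide to the Appendix}

Theorems~\ref{thm:tradeoff} and~\ref{thm:online} were proved in full above. Appendices~\ref{app:mdp} and~\ref{app:rl} complete Theorem~\ref{thm:rl}. Appendix~\ref{app:logits} proves the supplement, and Appendix~\ref{app:examples} justifies the corrections in Remark~\ref{rem}.

\subsection{Proofs of Eqs.~\eqref{eq:Q} and~\eqref{eq:gap}}\label{app:mdp}

Let $\delta=\|Q_t^\star-Q_{t-1}^\star\|_\infty$. The map $q\mapsto\mu\log\sum_ae^{q_a/\mu}$ is monotone and commutes with adding a constant, so $\|V_t^\star-V_{t-1}^\star\|_\infty\le\delta$. The identity
\[
Q_t^\star-Q_{t-1}^\star=(r_t-r_{t-1})+\gamma(P_t-P_{t-1})V_{t-1}^\star+\gamma P_t(V_t^\star-V_{t-1}^\star)
\]
then gives $\delta\le b_t+\gamma\delta$, the first part of \eqref{eq:Q}. For the second part, apply the same argument to $M_t$ and its copy with zero rewards, whose optimal $Q$-function is the constant $\gamma\Gamma\mu\log K$.

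For any policy $\pi$, the equations \eqref{eq:bellman} give
\[
r_t(s,a)-\mu\log\pi(a\mid s)=V_t^\star(s)-\gamma(P_tV_t^\star)(s,a)-\mu\log\frac{\pi(a\mid s)}{\pi_t^\star(a\mid s)} .
\]
Take the expected discounted sum along a trajectory of $\pi$. The value terms telescope, leaving
\[
J_t(\pi)=\langle\rho,V_t^\star\rangle-\Gamma\mu\sum_sd_t^\pi(s)\,\KL(\pi_s\|\pi_{t,s}^\star).
\]
Subtracting the case $\pi=\pi_t$ from the case $\pi=\pi_t^\star$ gives \eqref{eq:gap}. \qed

\subsection{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

The stated constants satisfy \eqref{eq:constants} because $\log K\le L^2$. By \eqref{eq:bias} it suffices to show
\[
\sum_{t=1}^T\langle w_t,D_t\rangle\le4\sqrt{C_1C_2T\hA_T}.
\]
Since $C_1/C_2\le1/(2|\cS|)$, the clip is inactive whenever $\hA_t\le2t$, and in particular at $t=1$. If $\hA_T\le2T$, the claim is therefore Theorem~\ref{thm:online}(b). If $\hA_T>2T$, then $D_t(s)\le\mu L$ bounds the sum by $\mu LT\le\sqrt{C_1C_2T\hA_T}$. The last assertion of the theorem follows from $1+\Gamma B_T/\mu=O((1+B_T)\Gamma/\mu)$ for bounded $\mu$. \qed

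\subsection{Proof of Theorem~\ref{thm:logits}}\label{app:logits}

The choice of $I$ ensures $\eta_t(\mu w_t+\lambda_t)\le1$. The coefficients in \eqref{eq:logits} are thus nonnegative with sum at most $1$, and \eqref{eq:Q} gives $\|q_t\|_\infty\le\Gamma$ by induction. Fix a state and, taking norms over actions, let
\[
e_t=\|q_t-\bar Q_t\|_\infty,\qquad e_t'=\|q_{t+1}-\bar Q_t\|_\infty .
\]
Both lie in $[0,2\Gamma]$. Since $q_{t+1}-\bar Q_t=(1-\eta_t\mu w_t)(q_t-\bar Q_t)-\eta_t\lambda_tq_t$, we have
\begin{equation}\label{eq:lag}
e_t'\le(1-\eta_t\mu w_t)e_t+\eta_t\lambda_t\Gamma,\qquad e_t\le e_{t-1}'+\Gamma b_t\quad(t\ge2).
\end{equation}
The first inequality says $N\mu w_te_t\le(e_t-e_t')/\lambda_t+\Gamma N\lambda_t$. Sum by parts as in \eqref{eq:parts}, with $e_0'=e_1$, and use the second inequality and then \eqref{eq:leader}:
\[
N\mu\sum_{t=1}^Tw_te_t\le\Gamma\Bigl[2W_T+\sum_{t=1}^T\Bigl(\frac{\widehat b_t}{\lambda_t}+N\lambda_t\Bigr)\Bigr]\le\Gamma(2W_T+m_T).
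\]
Here $\lambda_1=\lambda_{\max}$, so \eqref{eq:W} gives $W_T\le N(1+\mu)+\sqrt{NT}$. Evaluating $\Phi_T$ at $\lambda_T$ gives $m_T\le2\sqrt{NT\hB_T}+N(1+\mu)\hB_T$. As $\hB_T\ge1$,
\begin{equation}\label{eq:lagsum}
N\sum_{t=1}^Tw_te_t\le\frac\Gamma\mu\Bigl(4\sqrt{NT\hB_T}+3N(1+\mu)\hB_T\Bigr).
\end{equation}
By \eqref{eq:softmax}, $D_t(s)\le2e_t(s)$. For probability weights, average \eqref{eq:lagsum} over the $N$ states and apply \eqref{eq:bias}. For $w_t\equiv1$, the coefficients in \eqref{eq:lag} do not depend on the state. Hence \eqref{eq:lag} and \eqref{eq:lagsum} also hold for the maxima over states, and \eqref{eq:gap} bounds the regret of round $t$ by $2\Gamma\max_se_t(s)$. \qed

\subsection{Why the Two Corrections Are Needed}\label{app:examples}

Take one state and two actions with constant rewards $1$ and $0$. Let $\Pi$ contain $\pi^\star$ and the uniform policy, and start from the latter. Then $B_T=0$ and $\Bias_t=0$, but the first round has positive regret. So the bound needs a term that survives at $B_T=0$.

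In the same MDP, the proxy $\hxi_t\equiv1$ is valid. For any fixed parameters it yields a constant weight $\lambda>0$, so \eqref{eq:update} iterates one continuous map on $\Pi$. At $\pi^\star$ the gradient is $\lambda\log\pi^\star$, which has negative inner product with the direction toward the uniform policy. Hence $\pi^\star$ is not a fixed point, and some neighborhood of $\pi^\star$ contains no two consecutive iterates. By \eqref{eq:gap}, the regret grows linearly in $T$. So validity of the proxy alone cannot give a bound of order $\sqrt{(1+B_T)T}$.

\end{document}
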